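# Double Oracle Takes Exponentially Many Iterations in Games of Perfect Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing exponential lower bounds for the double oracle algorithm use games with simultaneous moves. We ask what happens when the players take turns and see everything, so that backward induction finds a pure equilibrium in one pass. Double oracle can still be exponentially slow. We construct zero-sum game trees of size $\mathrm{poly}(k)$, with perfect information and no chance moves, on which it needs $2^k$ iterations to reach an inverse-polynomial Nash gap. The initial policies are uniformly random, the meta-Nash equilibria are arbitrary, and the best responses are computed by backward induction. The bound holds under *every* tiebreaking rule if moves suffer a small execution error, or if the algorithm starts from suitable polynomial-size populations.

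## 1 Introduction

The *double oracle algorithm* (McMahan et al., 2003) keeps a population of policies for each player. It repeatedly solves the *meta-game* between the two populations and adds best responses to the solution. It underlies population-based methods such as PSRO (Lanctot et al., 2017).

Zhang and Sandholm (2024) showed that double oracle can take exponentially many iterations. They did so for increasingly structured classes of games, ending with fully-observable trees. All their games have simultaneous moves, and the fully-observable ones need either adversarial tiebreaking or exponentially high accuracy. Later work showed how much the ties matter. An oracle based on value iteration removes the ties behind one of these examples (Dziwoki and Horčík, 2025), and a small change of meta-solver solves another in linearly many iterations (Li and Huang, 2026).

We ask about the next class down: *can double oracle be slow in a game of perfect information?* To our knowledge, this has not been asked before. There is good reason to expect that it cannot. Such games have pure equilibria. Moreover, backward induction against a pure policy makes a mistake only to exploit an opponent's mistake further down the tree. Mistakes therefore move toward the root and disappear (Proposition 4.1).

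The answer is nevertheless yes. A population of flawed policies can force the meta-game to have only mixed equilibria, and we make these equilibria count in binary. We first do this with prepared populations (Theorem 3.2). We then make double oracle build those populations itself from a random start (Theorems 3.4 and 3.5). Table 1 lists the results.

## 2 Preliminaries

A *(zero-sum) perfect-information game* $\Gamma$ is a finite rooted tree. Each inner node belongs to P1 or P2, and its *moves* are the edges to its children. Each leaf has a payoff, which P1 pays to P2. Thus **P1 minimizes and P2 maximizes**. There are no chance moves. The *depth* is the largest number of moves in a play.

A *pure policy* selects a move at every node of its player. A *mixed policy* is a distribution over pure policies. We write $u(\mu_1,\mu_2)$ for the expected payoff. The *Nash gap* of a profile is the most that either player can gain by deviating.

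For $\tau\in[0,1)$, the *noisy game* $\Gamma_\tau$ is played on the same tree. Each chosen move is independently replaced, with probability $\tau$, by a uniformly random move at the same node. The players observe the node reached. This is a turn-based, fully-observable stochastic game, and $\Gamma_0=\Gamma$. Backward induction finds a pure equilibrium of every $\Gamma_\tau$.

Our theorems concern payoffs in $[-1,1]$. The constructions use larger numbers and rescale at the end.

### 2.1 The Double Oracle Algorithm

The algorithm takes a target gap $\varepsilon\ge0$ and, unless stated otherwise, one initial pure policy per player. Each iteration does the following.

1. Compute an exact equilibrium $(\mu_1,\mu_2)$ of the game restricted to the current populations (a *meta-Nash equilibrium*).
2. Compute a pure best response to each of $\mu_1$ and $\mu_2$ in the full game.
3. If the Nash gap of $(\mu_1,\mu_2)$ is at most $\varepsilon$, stop. Otherwise add both responses to the populations.

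The oracle *uses backward induction* if its response to a pure policy is optimal from every node of the tree. This condition says nothing about responses to properly mixed policies.

A *strict saddle* is a pure profile from which every unilateral deviation is strictly worse. By interchangeability of zero-sum equilibria, a strict saddle is the only equilibrium of its game.

## 3 Main Results

| | moves | depth | initialization | meta-Nash | best responses | $\varepsilon^*$ |
|---|---|---|---|---|---|---|
| Theorem 3.2 | exact | $4$ | $O(k^2)$ given policies | any | any | $\Theta(k^{-2})$ |
| Theorem 3.4 | exact | $O(k^2)$ | random | any | backward induction | $\Theta(k^{-4})$ |
| Theorem 3.5 | noisy | $O(k^2)$ | random | any | any | $\Theta(k^{-4})$ |

*Table 1: Each game has $\mathrm{poly}(k)$ nodes, rational payoffs of $O(k^2)$ bits, and a pure equilibrium. Double oracle takes at least $2^k$ iterations whenever $\varepsilon<\varepsilon^*$.*

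Throughout, $k$ is sufficiently large, and
$$N=100k^2,\qquad \theta=2^{-N},\qquad \kappa=\frac1{2k}.$$
For $b>0$, we write $a\lesssim b$ if $a\le N^Cb$ for an absolute constant $C$.

P1's side of a meta-Nash equilibrium solves a linear program, and each new policy of P2 adds a constraint to it. We begin with the sequence of programs that we want to produce.

**A linear program that counts.** The variables are $y=(x_1,\dots,x_k,e_1,\dots,e_k)\in\mathbb R^{2k}$, in this order. The objective is $\varphi(y)=\sum_{v=1}^{2k}17^{-v}y_v$. The $3k$ *domain constraints* are
$$-y_v\le0,\qquad\qquad 1-x_i-\sum_{j>i}(1-x_j)-e_i\le0 .$$

For $0\le r\le2^k-2$, let $x^r$ be the binary expansion of $r$, most significant bit first. Let $e^r$ be the indicator vector of its last zero. Then $y^r=(x^r,e^r)$ satisfies the domain constraints.

Put $\Delta(z,0)=z$ and $\Delta(z,1)=1-z$. We define $k^2$ affine functions, called *tests*:
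$$\lambda_i(y)=\kappa(2e_i-1)-(1-i\kappa)x_i\qquad(1\le i\le k),$$
$$\lambda_{i,j,b}(y)=\kappa(2e_i-1)-2\Delta(x_j,b)\qquad(1\le j<i\le k,\ b\in\{0,1\}).$$

At $y^r$, every test has absolute value in $[\kappa,5/2]$. If $i$ is the position of the last zero of $x^r$, the positive tests are exactly $\lambda_i$ and the $\lambda_{i,j,x^r_j}$ for $j<i$. Let $c_r$ be one plus the sum of these tests:
$$c_r(y)=(1-i\kappa)(1-x_i)+2i\kappa e_i-2\sum_{j<i}\Delta(x_j,x^r_j).\tag{1}$$

**Lemma 3.1.** *Let $0\le r\le2^k-2$.*

1. *We have $c_r(y^r)\ge1$, and $c_{r'}(y^r)\le0$ for all $r'<r$.*
2. *Suppose that $y$ violates each domain constraint by at most $\eta\ge 0$, that $c_{r'}(y)\le\eta$ for all $r'<r$, and that $\varphi(y)\le\varphi(y^r)+\eta$. Then $\|y-y^r\|_\infty\le3\cdot17^{2k}\eta$.*

*Proof.* The first inequality is immediate from (1). For $r'<r$, write $x^{r'}=p01\cdots1$, with the displayed zero at position $i$. If $x^r$ also starts with $p$, then $x^r_i=1$ and $e^r_i=0$, so $c_{r'}(y^r)=0$. Otherwise $c_{r'}(y^r)\le1+i\kappa-2<0$.

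For the second part, put $z=y-y^r$. We claim that, for every $v$,
$$z_v\ge-4\eta-4\sum_{w<v}|z_w|.$$

- If $y^r_v=0$, this follows from $y_v\ge-\eta$.
- If $y_v$ is $e_i$ and $e_i^r=1$, it follows from the second domain constraint, which is tight at $y^r$.
- If $y_v$ is $x_i$ and $x_i^r=1$, let $p$ be the first $i-1$ bits of $x^r$. The number $r'$ with expansion $p01\cdots1$ is less than $r$. Apply (1) to $c_{r'}(y)\le\eta$, using $e_i\ge-\eta$, $i\kappa\le1/2$ and $\Delta(x_j,x_j^r)\le|z_j|$.

Hence $|z_v|\le z_v+8\eta+8\sum_{w<v}|z_w|$. Multiply by $17^{-v}$ and sum over $v$. Since $\sum_{v>w}17^{-v}\le17^{-w}/16$, the quantity $S=\sum_v17^{-v}|z_v|$ satisfies $S\le\eta+\eta/2+S/2$. So $S\le3\eta$. ∎

Our first theorem runs this counter in a game with four moves.

**Theorem 3.2.** *There is a perfect-information game of depth $4$ with $O(k^4)$ nodes, and initial populations of size $O(k^2)$, on which double oracle takes at least $2^k$ iterations for every $\varepsilon<1/(2N)$ and every tiebreaking rule.*

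**The game $H$.** Take 20 copies of each test and divide each copy by 20. From now on, $\lambda_1,\dots,\lambda_n$ denote these $n=20k^2$ functions. They satisfy $1/N\le|\lambda_\ell(y^r)|\le1/8$, and $c_r$ is still one plus the sum of those that are positive at $y^r$. Let $D=N/4$. The game proceeds as follows.

1. P1 chooses one of the moves $O$, $X_1,\dots,X_{2k}$, $T_1,\dots,T_n$.
2. P2 may take a *default leaf* with payoff $1$. After $T_\ell$, P2 may instead *call*.
3. After a call, P1 *replies* $+$ or $-$.
4. After the reply $\pm$, P2 may take a *default leaf* with payoff $1\pm D$.

We will shortly give P2 some further, inferior leaves.

A pure policy of P1 matters only through its *plan*, which is one of $O$, $X_v$, $T_\ell^+$, $T_\ell^-$. For a distribution $\xi$ on plans, define
$$y_v(\xi)=N\xi(X_v)-1,\qquad \rho_\ell(\xi)=\xi(T_\ell^+)+\xi(T_\ell^-),\qquad \omega_\ell(\xi)=D\big(\xi(T_\ell^+)-\xi(T_\ell^-)\big).$$

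The *objective guard* is the affine function $\theta^2\varphi(y(\xi))$. The *constraint guards* are the following affine functions of $\xi$:

- (G1) $\theta$ times the left side of each domain constraint, evaluated at $y(\xi)$;
- (G2) $\frac12(\rho_\ell-1/N)$, for each $\ell$;
- (G3) $\pm\theta\big(\omega_\ell-\lambda_\ell(y(\xi))\big)+\frac N3(1/N-\rho_\ell)$, for each $\ell$ and both signs.

On single plans, every guard takes values in $[-N/2,1/2]$. The two (G3) guards for $\ell$ are at most $-D$ on $T_\ell^+$ and $T_\ell^-$. Every other guard takes equal values on these two plans.

For each guard $g$ we add *marked leaves*. If $g$ is a (G3) guard for $\ell$, we add a leaf with payoff $g(T_\ell^\pm)$ after each reply in $T_\ell$. After every other first move of P1, we add a leaf whose payoff is the value of $g$ on that move. The policy of P2 that heads for these leaves earns exactly $g(\xi)$ against $\xi$. We call this policy a guard too.

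Every marked leaf is at least $1/2$ below the default leaf at its node. This completes $H$.

An *$r$-cut* is a policy of P2 that calls exactly at those $T_\ell$ with $\lambda_\ell(y^r)>0$ and always ends the play at a default leaf. Its payoff against $\xi$ is
$$1+\sum_{\ell:\ \lambda_\ell(y^r)>0}\omega_\ell(\xi).\tag{2}$$

Finally, define $\xi^r$ by
$$\xi^r(X_v)=\frac{1+y^r_v}N,\qquad \xi^r(T^\pm_\ell)=\frac{1/2\pm2\lambda_\ell(y^r)}N,$$
with the remaining mass on $O$. Every plan has mass at least $1/(4N)$, and $O$ has mass at least $3/4$. At $\xi^r$ we have $y=y^r$, $\rho_\ell=1/N$ and $\omega_\ell=\lambda_\ell(y^r)$.

**Lemma 3.3.** *Let $0\le r\le2^k-2$.*

1. *Against $\xi^r$, each guard and each $r'$-cut with $r'<r$ earns at most $\theta^2\varphi(y^r)$. Also $|g(\xi^r)|\lesssim\theta$ for each guard $g$.*
2. *Suppose that $\varphi(y(\xi))\le\varphi(y^r)+2\theta$, and that each constraint guard and each $r'$-cut with $r'<r$ earns $\lesssim\theta^2$ against $\xi$. Then $\|\xi-\xi^r\|_\infty\lesssim\sqrt\theta$.*
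3. *Against $\xi^r$, every $r$-cut earns $c_r(y^r)\ge1$, and every other policy earns at least $1/(4N)$ less.*

*Proof.* (1) At $\xi^r$, the (G1) guards are nonpositive and of size $\lesssim\theta$, and the (G2) and (G3) guards vanish. By (2), an $r'$-cut earns $c_{r'}(y^r)\le0$. Finally, $0\le\varphi(y^r)\le1$.

(2) Put $y=y(\xi)$. The guard (G2) and the sum of the two (G3) guards give $|\rho_\ell-1/N|\lesssim\theta^2$. The (G3) guards then give $|\omega_\ell-\lambda_\ell(y)|\lesssim\theta$. Hence $c_{r'}(y)\lesssim\theta$ for $r'<r$, by (2). By (G1), the domain constraints are violated by $\lesssim\theta$.

Lemma 3.1 now gives $\|y-y^r\|_\infty\lesssim17^{2k}\theta\le\sqrt\theta$. So $y$, $\rho$ and $\omega$ are all within $\lesssim\sqrt\theta$ of their values at $\xi^r$. They determine $\xi$ through affine formulas with coefficients at most $1$ in absolute value.

(3) Consider each first move of P1 separately. A marked leaf at P2's first node loses at least $1/2$ on mass at least $1/N$. A marked leaf after a reply loses at least $1$ on mass at least $1/(4N)$. When only default leaves are used, calling at $T_\ell$ changes the payoff by $\lambda_\ell(y^r)$, whose absolute value is at least $1/N$. ∎

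*Proof of Theorem 3.2.* Give P1 one policy for each plan, and give P2 the guards. Suppose that P2's population consists of the guards and an $r'$-cut for each $r'<r$, where $r\le2^k-2$.

P1 can play $\xi^r$, so the meta-game has value at most $\theta^2\varphi(y^r)$. Every meta-Nash policy of P1 therefore satisfies the hypothesis of Lemma 3.3(2). By parts (2) and (3), every best response of P2 is an $r$-cut and gains at least $1/2$. By induction, none of the first $2^k-1$ iterations is the last. Dividing all payoffs by $N$ gives the theorem. ∎

The guards choose dominated leaves, so in $H$ they have to be supplied from outside. The next two theorems remove that need. We extend the tree below those leaves so that each guard is a best response at one scheduled moment.

**Theorem 3.4.** *There is a perfect-information game $\Gamma$ with $\mathrm{poly}(k)$ nodes and depth $O(k^2)$ such that the following holds with probability at least $1-1/k$ over uniformly random initial pure policies. For every $\varepsilon<1/(12N^2)$, every choice of meta-Nash equilibria, and every oracle that uses backward induction, double oracle takes at least $2^k$ iterations.*

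**Theorem 3.5.** *For the same $\Gamma$ and every $0<\tau\le\theta^4$, the conclusion of Theorem 3.4 holds in $\Gamma_\tau$ for every best-response oracle.*

*Proof of both theorems.* Let $W=N^2$ and $K=5W$.

**Cues.** A *cue* is a move with an owner, a *time* $t\ge1$, and a *face value* $f\in[-4W,4W]$. If $t=1$, it leads to a leaf with payoff $f$.

If $t\ge2$, it leads to a path $z_1,\dots,z_t$. The node $z_j$ belongs to the owner's opponent for odd $j$, and to the owner for even $j$. At $z_j$ with $j<t$, its player either *stops* or *continues* to $z_{j+1}$. The node $z_t$ is a leaf, which we count as a forced stop. Stopping at $z_1$ gives payoff $f$. A player who stops at $z_j$ with $j\ge2$ wins $K+j$ from the other.

A cue will be worth its face value at all times but one. At its own time, it will be better for its owner than any face value.

**The schedule.** Let $F$ be the number of constraint guards, $d$ the number of plans, and $L=F+d+4=O(k^2)$. We assign each player one role at each time.

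| time | $1,2$ | $3,\dots,F+2$ | $F+3$ | $F+4,\dots,L-2$ | $L-1$ | $L$ |
|---|---|---|---|---|---|---|
| P1 | decoy | decoy | decoy | the plans other than $O$ | decoy | $O$ |
| P2 | decoy | the constraint guards | decoy | decoy | decoy | the objective guard |

The plans $T_\ell^+$ and $T_\ell^-$ get consecutive times. Let $A$ and $B$ be the sets of decoy times of P1 and P2. Define $\beta(s,t)$ to be $2W$ if $s<t$, $W$ if $s=t$, and $-2W$ if $s>t$.

**The game $\Gamma$.**

1. At the root, P2 either *enters* or takes a *side branch* $t\in B$. Side branch $1$ is a leaf with payoff $-2W$. Every other side branch $t$ leads to a node of P1 with one cue for each time $s\le L$. The face value of this cue is $\beta(s,t)$, except that it is $4W$ when $s=t-1$.

2. If P2 enters, P1 chooses a first move of $H$ or a *decoy move* $Y_s$ with $s\in A$. The move $Y_1$ leads to a leaf with payoff $3W$. Every other $Y_s$ leads to a node of P2 with a default leaf $3W$ and one cue for each time $t\notin B$. The face value of this cue is $\beta(s,t)$, except that it is $-4W$ when $s=t+1$.

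3. Within $H$, each marked leaf becomes a cue of P2. Its face value is the old payoff, and its time is that of its guard.

4. Let $M_s$ be the move scheduled for P1 at time $s$: either $Y_s$ or the first move of the scheduled plan. Note that $M_s\ne M_{s+2}$. For each $t\in B$, we add cues of P2 with time $t$, called *lures*. If $M_{t+1}$ is some $T_\ell$, we add a lure with face value $-4W$ after the scheduled reply, and one with face value $-3W$ after the other reply. Otherwise we add one lure with face value $-4W$ directly after $M_{t+1}$.

The tree has $O(L^3)$ nodes and depth at most $L+4$. Its payoffs lie in $[-6W,6W]$. Wherever P2 has a cue, P2 also has a default leaf that exceeds its face value by at least $1/2$.

We first analyze the following initial policies.

- P1's policy $p_1$ plays $Y_1$, takes the time-1 cue in each side branch, and replies arbitrarily.
- P2's policy $q_1$ takes side branch $1$ and the time-1 lure. It takes the default leaf at its other nodes outside cues.
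- Inside a cue with time $t\ge2$, both continue at $z_{t-1}$ and stop elsewhere.

**Noise.** Fix $0\le\tau\le\theta^4$ and put $\nu=\theta^3$. The symbol $u$ always denotes payoffs in the noiseless game. From any node, expected payoffs in $\Gamma_\tau$ and $\Gamma$ differ by at most $12W(L+4)\tau\le\nu$.

If $\tau>0$, every node is reached with positive probability, so a best response to a pure policy is optimal from every node. If $\tau=0$, this is our assumption on the oracle. In either case, at each node the response picks a move whose noiseless value against that policy is within $2\nu$ of the best. All comparisons in Steps 1 and 2 have margin at least $1/2$, so we may make them in $\Gamma$.

**Step 1: best responses follow the schedule.** For $t<L$, let $p_{t+1}$ and $q_{t+1}$ be the oracle's responses to $q_t$ and $p_t$. We claim that, for every $t\le L$:

- **(a)** Inside a cue with time $t'$, the policies $p_t$ and $q_t$ continue at their node $z_j$ exactly when $t+j=t'$.
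- **(b)** Each takes all its cues with time $t$ and no other cues. Also, $q_t$ calls wherever the replies are followed by cues with time $t$.
- **(c)** The policy $q_t$ takes side branch $t$ if $t\in B$, and enters otherwise. The policy $p_t$ plays $M_t$ and, if applicable, the scheduled reply.

These hold for $t=1$. Let $t\ge2$, and assume them for $t-1$.

For (a), suppose first that $t+j=t'$. The opposing policy then continues at $z_{j+1}$, so continuing at $z_j$ wins at least $K+j+2$. This beats stopping. If $t+j\ne t'$, the opponent stops at $z_{j+1}$, by choice or by force. Continuing then loses $K+j+1$, which is worse than stopping.

For (b), the opposing policy continues at $z_1$ only in cues with time $t$. Such a cue wins $K+2$ for its owner, while every other cue is worth its face value. A call followed by cues with time $t$ also wins $K+2$, whatever the reply. No node offers two such options. Where P2 has none, the default leaf beats all cues. P1 has a cue with time $t$ at every node that offers P1 a cue.

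For (c), consider P2's choice at the root against $p_{t-1}$. Side branch $t$, if it exists, is worth $4W$. The other side branches are worth at most $2W$.

- If $t\notin B$, then $t-1\in A\setminus\{1\}$. Entering leads to a cue with time $t$ after $Y_{t-1}$, and is worth $K+2$.
- If $t\in B$, then all of P2's cues with time $t$ lie below $M_{t+1}\ne M_{t-1}$. Entering is worth at most $3W$.

Now consider P1's choice against $q_{t-1}$ at the node reached by entering. By (b), the move $M_t$ with the scheduled reply gives $-4W$. Every other move or reply gives at least $-3W$. This proves the claim.

**Step 2: double oracle follows the best responses.** By Step 1, for $2\le t\le L-1$ and $s<t$,
$$u(p_t,q_t)=W,\qquad u(p_s,q_t)\ge2W,\qquad u(p_t,q_s)\le1/2.$$

To check this, consider a pair in which at least one policy has a decoy role. The play ends in side branch $1$, after $Y_1$, or in a cue from item 1 or 2 of the construction. When the two times are equal, the payoff is $W$. When they differ, the later policy wins at least $2W$. This includes the case in which a policy continues at $z_1$, since the later policy then wins $K+2$.

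Among the pairs in the display, the only remaining case is a plan $p_t$ against an earlier guard $q_s$. There the payoff is a face value from $H$, which is at most $1/2$.

So $(p_t,q_t)$ is a strict saddle of the meta-game on $\{p_1,\dots,p_t\}\times\{q_1,\dots,q_t\}$. For every $t\le L-1$, P2 gains at least $3W$ in $\Gamma$ by switching to $q_{t+1}$, so the algorithm does not stop. After $L-1$ iterations, the populations are $\{p_1,\dots,p_L\}$ and $\{q_1,\dots,q_L\}$.

**Step 3: the counter runs.** Let $\mu^r$ be the mixture of the policies $p_s$, $s\notin A$, whose plans have distribution $\xi^r$.

When P2 enters, each of these policies stops at $z_1$ in every cue that the play can reach. Indeed, $p_s$ continues at $z_1$ only in cues with time $s+1$. For $s=L$ there are none. For the other $s\notin A$, P2's cues with that time are lures below $M_{s+2}\ne M_s$. So an entering policy earns only default payoffs and face values against $\mu^r$.

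Call a pure policy $\sigma$ of P2 *harmless* if it takes a side branch, or if some plan leads it into a lure. We claim that a harmless $\sigma$ has $u(\mu^r,\sigma)<0$ for every $r$.

- In a side branch, each $p_s$ takes its own cue and would stop at $z_2$, so it concedes at most the face value. Since $p_L$ has weight at least $3/4$, the payoff is at most $\frac34(-2W)+\frac14(4W)<0$.
- A lure is reached with probability at least $1/(4N)$, so the payoff is at most $1+D-3W/(4N)<0$.

A policy that is not harmless enters and induces a policy in $H$. We call it an $r$-cut if the induced policy is one.

Say that the run is at *stage $r$* if P1's population contains $p_1,\dots,p_L$, and P2's population consists of the guards $q_t$ ($t\notin B$), at least one $r'$-cut for each $r'<r$, and harmless policies. Step 2 ends at stage $0$.

Let $(\mu_1,\mu_2)$ be any meta-Nash equilibrium at a stage $r\le2^k-2$. P1 could play $\mu^r$. By Lemma 3.3(1), every $\sigma$ in P2's population therefore satisfies
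$$u(\mu_1,\sigma)\le\theta^2\varphi(y^r)+2\nu.\tag{3}$$
This is all that we use about $\mu_1$. In particular, the policies that P1 has added since Step 2 may be arbitrary.

Let $m$ be the probability that $\mu_1$ chooses a decoy move. The objective guard $q_L$ earns at least $2W$ after any decoy move, so $m<1$. Let $\xi$ be the distribution of P1's plan, conditioned on choosing a move of $H$.

For $t\notin B$, let $g_t$ be the guard with time $t$. Let $w_t$ be the probability that, against $q_t$, P1 reaches a cue within $H$ and continues at $z_1$. In that event $q_t$ stops at $z_2$ and wins $K+2$, which exceeds the face value by more than $1$. Hence
$$u(\mu_1,q_L)\ge(1-m)g_L(\xi)+w_L+2Wm,$$
$$u(\mu_1,q_t)\ge(1-m)g_t(\xi)+w_t-6Wm.$$

Since $|g_L(\xi)|\le N\theta^2$, the first inequality and (3) give
$$m\lesssim\theta^2,\qquad \varphi(y(\xi))\le\varphi(y^r)+2\theta.$$
The second inequality then gives $g_t(\xi)+w_t\lesssim\theta^2$ for every guard. Cuts use no cues within $H$, so (3) also shows that each $r'$-cut with $r'<r$ earns $\lesssim\theta^2$ against $\xi$ in $H$.

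Lemma 3.3(2) now gives $\|\xi-\xi^r\|_\infty\lesssim\sqrt\theta$. By Lemma 3.3(1), $|g_t(\xi)|\lesssim\sqrt\theta$, and therefore $w_t\lesssim\sqrt\theta$.

Let $\sigma$ be any policy that is not harmless. Whenever a plan leads $\sigma$ into a cue, that cue belongs to a guard, and the same plan leads that guard into it. So the probability that P1 continues at $z_1$ in such a cue is at most $\sum_tw_t\lesssim\sqrt\theta$. Consequently, $u(\mu_1,\sigma)$ is within $\lesssim\sqrt\theta$ of what the induced policy earns against $\xi^r$ in $H$.

By Lemma 3.3(3), every best response of P2 is either harmless or an $r$-cut. It gains at least $1/2$, because an $r$-cut does. So the algorithm does not stop, and the next iteration is at stage $r$ or $r+1$.

The run thus spends at least one iteration at each of the stages $0,\dots,2^k-2$. Dividing payoffs by $6W$ turns the gain $1/2$ into $1/(12N^2)$.

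**Step 4: random initialization.** Every move prescribed for $p_1$ and $q_1$ leads directly to a leaf. Let $E$ be the number of edges of $\Gamma$. Replace each prescribed move, together with its leaf, by $kE$ identical copies. Steps 1–3 are unaffected, since it never matters which copy is chosen.

At a node that originally had $a$ moves, a uniformly random policy misses the copies with probability at most $a/(kE)$. By a union bound, the random initial policies have the form of $p_1$ and $q_1$ with probability at least $1-1/k$. ∎

## 4 Discussion and Related Work

We now compare these bounds with nearby algorithms and credit the ideas behind the construction.

### 4.1 Best Response Dynamics and Pure Meta-Nash Equilibria

Although our games have pure equilibria, mixing in the meta-game is essential to the lower bound. The following is the standard unraveling argument, applied to double oracle.

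**Proposition 4.1.** *Consider a perfect-information game of depth $h$. Suppose that best responses are computed by backward induction, with ties broken by a fixed order on moves. If every meta-Nash equilibrium in a run is pure, the run has at most $2h+1$ iterations.*

*Proof.* Let $(\pi_1^*,\pi_2^*)$ be the backward-induction equilibrium for the same order. Suppose that a policy agrees with it at all of that player's nodes of height less than $j$. Then all nodes of height less than $j$ have their minimax values against this policy. So the response agrees with the equilibrium at all nodes of height at most $j$.

It follows that taking best responses $h$ times in succession yields $\pi_1^*$ or $\pi_2^*$. Every policy in the run lies on one of the two best-response sequences that start from the initial policies. Hence at most $2h$ policies are ever added. Every iteration but the last adds at least one. ∎

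### 4.2 α-Double Oracle and Other Variants

Zhang and Sandholm (2024) asked whether their adversarial assumptions can be dropped in tree-form games, and in fully-observable games. With state-dependent action sets, Theorems 3.4 and 3.5 give turn-based examples for these two questions.

They also proposed *$\alpha$-double oracle*, which adds a response only if it gains at least $\alpha\le\varepsilon$. This does not help on our games. While the counter runs, P2 always gains more than $\varepsilon$, and we never rely on P1's additions. In Step 2, both players gain at least $3W-2\nu$ before rescaling in every iteration after the first. So Theorem 3.2 holds unchanged for $\alpha$-double oracle, and the bounds of Theorems 3.4 and 3.5 hold from the initial pair $(p_2,q_2)$.

The sequence-form and extensive-form variants (Bošanský et al., 2014; McAleer et al., 2021) escape our bounds. They may recombine moves from different policies, which lets P2 repair the guards. Our proofs also do not cover the perturbed oracles of Dziwoki and Horčík (2025) or the inexact meta-solvers of Li and Huang (2026).

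### 4.3 Sources of the Construction

The matrix $\beta$ adapts the bigger-number game of Zhang and Sandholm (2024). A cue is a zero-sum version of Rosenthal's (1981) centipede, and $\Gamma_\tau$ uses Selten's (1975) trembles. Czarnecki et al. (2020) showed that suitably chosen policies in a turn-based game can reproduce arbitrary win-loss matrices. Here the policies must in addition arise as best responses, in the right order.

The counter is a run of the cutting-plane method of Kelley (1960), whose exponential worst case is classical (Nesterov, 2004, §3.3.2). Geometric weights and binary counters are familiar from lower bounds for the simplex method (Klee and Minty, 1972) and strategy improvement (Friedmann, 2009).

## 5 Conclusions and Future Research

Double oracle can take exponentially many iterations without hidden information, simultaneous moves, chance, or adversarial tiebreaking. Three questions remain open.

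- In a noiseless tree with one initial policy per player, is there some tiebreaking rule that guarantees polynomially many iterations? Theorem 3.4 excludes backward induction against the opponent's policy. Theorem 3.2 excludes every rule, but only from larger initial populations.
- Can the lower bound from a single initial pair be obtained at constant depth?
- Does it persist for constant $\varepsilon$, or for a noise rate $\tau$ that is only polynomially small?

## References

- B. Bošanský, C. Kiekintveld, V. Lisý, and M. Pěchouček. An exact double-oracle algorithm for zero-sum extensive-form games with imperfect information. *JAIR*, 2014.
- W. Czarnecki, G. Gidel, B. Tracey, K. Tuyls, S. Omidshafiei, D. Balduzzi, and M. Jaderberg. Real world games look like spinning tops. *NeurIPS*, 2020.
- A. Dziwoki and R. Horčík. Perturbing best responses in zero-sum games. arXiv:2511.12523, 2025.
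- O. Friedmann. An exponential lower bound for the parity game strategy improvement algorithm as we know it. *LICS*, 2009.
- J. E. Kelley. The cutting-plane method for solving convex programs. *Journal of the SIAM*, 1960.
- V. Klee and G. Minty. How good is the simplex algorithm? *Inequalities III*, 1972.
- M. Lanctot et al. A unified game-theoretic approach to multiagent reinforcement learning. *NeurIPS*, 2017.
- B. Li and L. Huang. Interior meta-solvers break an exponential double oracle barrier. arXiv:2612.39194, 2026.
- S. McAleer, J. Lanier, K. Wang, P. Baldi, and R. Fox. XDO: A double oracle algorithm for extensive-form games. *NeurIPS*, 2021.
- H. B. McMahan, G. Gordon, and A. Blum. Planning in the presence of cost functions controlled by an adversary. *ICML*, 2003.
- Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- R. Rosenthal. Games of perfect information, predatory pricing and the chain-store paradox. *Journal of Economic Theory*, 1981.
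- R. Selten. Reexamination of the perfectness concept for equilibrium points in extensive games. *International Journal of Game Theory*, 1975.
- B. H. Zhang and T. Sandholm. Exponential lower bounds on the double oracle algorithm in zero-sum games. *IJCAI*, 2024. arXiv:2405.06797.
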